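# Noise as Provenance: Minimax Recovery Rates When Source Records Are Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on overlapping sources can jointly reveal a population's positive-label rate even if $s$ sources select labels with bias. Anonymous (2027) characterizes when this is possible with correct source records, and gives a sufficient condition when $r$ records may be wrong. In the same single-task model, we determine the minimax mean squared error up to constants for every fixed family of possible records, assuming that each model's number of sources is known. The dichotomy between parametric recovery and impossibility breaks down. With $m$ labels per source and exactly observed fitted probabilities, the risk is $\Theta(1)$, $\Theta(m^{-1/2})$, or $\Theta(m^{-1})$ according as a rank gap of the family is zero, one, or larger. Our matching bounds are uniform in the numbers of distillation labels and unbiased labels. Among collections with a common source count, the fewest models that tolerate $r$ wrong records is $2s+r+1$, attained by single-source models. The earlier condition requires at least $2s+2r+1$. If only source counts are known, a collection permitting consistent recovery exists exactly when there are at least $4^s$ sources.

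## 1 Introduction

Two models trained on the same data share its selection bias, and they also share its sampling error. The first fact makes a population rate hard to recover from trained models. Anonymous (2027) shows that when the sources of each model are known, the second fact does not help: one batch of models permits consistent recovery only if its expected outputs already determine the rate. The worst-case risk is then parametric, and otherwise it does not vanish. That work also allows some wrong records, under a sufficient condition on expected outputs, and leaves open which records and model statistics preserve recovery in general.

Consider four models, each listed as trained on its own source of $m$ labels. At most one source is biased and at most one listing is wrong. Models 1 and 2 report positive rates near 50%, while models 3 and 4 report rates near 60%. Perhaps model 2 was really trained on source 1, that source is biased, and the population rate is 60%. Or perhaps model 4 was really trained on source 3, that source is biased, and the rate is 50%. The expected outputs are the same in both cases.

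The realized outputs usually settle the matter. The two models that share a source agree exactly, whereas the independent pair ties with probability of order $m^{-1/2}$. The rate is therefore recoverable. On a tie, however, the learner cannot tell which pair to trust, so the risk is of order $m^{-1/2}$. This suggests our question: *how much of a missing or wrong source record can shared sampling noise replace?*

In general the role of ties is played by linear relations among pooled counts. Two explanations with equal expected outputs can be separated if one imposes a relation that the other does not. The number of such relations determines how often the separation fails. Our results concern the single-task model with a fixed configuration and known source counts:

- **The risk under uncertain records.** We give matching minimax bounds for every family of possible records. They contain the earlier rates for correct records, unbiased labels, and wrong records as special cases.
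- **What each resource buys.** When recovery depends on shared noise, students distilled on $n$ labels permit it only if $n/m\to\infty$. With exact outputs, the $m^{-1/2}$ rate becomes parametric after one retraining, or with about $\sqrt m$ unbiased labels.
- **How far the tolerance extends.** With a common source count, each wrong record must cost one extra model, and one is enough for single-source models. For the all-pairs design on $2s+1$ sources with $s\ge3$, the exact tolerance is twice the earlier guarantee. With no records, the threshold for recovery is $4^s$ sources.

## 2 Problem Setup

We use the single-task model of Anonymous (2027). The population rate is $\theta\in I=[1/4,3/4]$. Source $a\in[A]$ has retained rate $q_a$, where $\operatorname{logit}q_a=\operatorname{logit}\theta+b_a$. The shifts satisfy $\|b\|_0\le s$ and $\|b\|_\infty\le B$, for fixed $s\ge1$ and $B>0$. A matrix $C\in\{0,1\}^{L\times A}$ specifies the sources of $L$ models, and $J=C\mathbf 1$ is the vector of source counts, with $J_i\ge1$. The positive-label counts and fitted probabilities are

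$$K_a\overset{\rm ind}{\sim}\operatorname{Bin}(m,q_a),\qquad S=CK,\qquad P_i=\frac{S_i+1}{J_im+2}.\tag{1}$$

Under *complete observations*, written $n=\infty$, the learner sees every $P_i$. Otherwise it sees students, each of which reveals a conditionally independent count $Z_i\sim\operatorname{Bin}(n,P_i)$. The learner also receives $k\ge0$ independent unbiased labels with law $\operatorname{Ber}(\theta)$.

The learner does not know $C$. It knows a nonempty family $\mathcal F$ containing $C$, all of whose members have row sums $J$. The minimax risk is

$$\mathcal R_{\mathcal F}(m,n,k)=\inf_{\widehat\theta}\ \sup_{C\in\mathcal F,\ \theta,\ b}\mathbb E(\widehat\theta-\theta)^2 .$$

Correct records correspond to $\mathcal F=\{C\}$. Given reported records $\widehat C$, let $\mathcal F_r(\widehat C)$ contain the matrices with the same row sums that differ from $\widehat C$ in at most $r$ rows. This is the error model of Anonymous (2027, Appendix G.4). Taking $r=L$ leaves only the source counts.

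Constants in $\lesssim$, $\asymp$, $O$, and $\Theta$ may depend on $\mathcal F$, $s$, and $B$, but not on $m,n,k$. Unmarked norms and distances are Euclidean, and $\operatorname{col}$ denotes column space.

## 3 Conditions for Recovery under Uncertain Records

### 3.1 Confounded pairs and their rank gap

Call $C,C'\in\mathcal F$, possibly equal, *confounded* if

$$J=Cx+C'x'\quad\text{for some }x,x'\in\mathbb R^A\text{ with }\|x\|_0,\|x'\|_0\le s.\tag{2}$$

Such a pair can produce equal expected outputs at different population rates. Under $C$, however, the whole count vector lies in $\operatorname{col}C$, sampling noise included. We measure the difference between the two column spaces by the *rank gap*

$$g(C,C')=\max\{\operatorname{rank}C,\operatorname{rank}C'\}-\dim(\operatorname{col}C\cap\operatorname{col}C').\tag{3}$$

Let $g=g(\mathcal F)$ be the smallest gap of a confounded pair, with $g=\infty$ if no pair is confounded. Put

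$$u=\min\Big\{1,\ \frac1m+\frac mn\Big\},\qquad \ell=\log(e/u).$$

Set $\Lambda=\ell$ if some confounded pair of gap $g$ has unequal ranks, and $\Lambda=1$ otherwise.

**Theorem 1** (Risk under uncertain records)**.** *For every family $\mathcal F$ there is an $m_0$ such that, uniformly over $m\ge m_0$, $1\le n\le\infty$, and $k\ge0$,*

$$\mathcal R_{\mathcal F}(m,n,k)\ \asymp\ \frac1{\min\{m,n\}+k}\ +\ \min\Big\{1,\ \frac1m+\frac{\Lambda m}{n}\Big\}^{g/2}\frac{\Lambda}{\Lambda+k}.\tag{4}$$

*The second term is omitted when $g=\infty$.*

To interpret the second term, note that counts fluctuate over a range of order $\sqrt m$. They can be read with a resolution of order $1+m/\sqrt n$, because they are integers and distillation blurs them. A false linear relation thus appears to hold with probability about $m^{-1/2}+\sqrt{m/n}$, and $g$ such accidents are needed to hide the true records. Unbiased labels limit the error when this happens.

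The estimator fits the mean at the scale of sampling noise and the column space at the scale of distillation noise, with a penalty on rank (Appendix A). For the lower bound, the two count laws can be nearly singular, so their Gaussian limits give no useful overlap. We instead pair lattice points near the intersection of the two column spaces (Appendix B).

For $\mathcal F=\{C\}$, the gap is $0$ or $\infty$ according as the separation margin $\kappa_s$ of Anonymous (2027) is zero or positive, and (4) recovers Theorems 1 and 4 of that work. Its Theorem G.2 assumes that, after any deletion of at most $2r$ rows, $J$ lies outside the span of every set of at most $2s$ columns of $\widehat C$. We call this the *deletion condition*. It implies $g(\mathcal F_r(\widehat C))=\infty$, as one sees by restricting (2) to the rows that are correct in both matrices. The regimes $1\le g<\infty$ are new.

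### 3.2 Students, unbiased labels, and retraining

**Corollary 1** (Resource thresholds)**.** *The entries of Table 1 hold, and each listed requirement is necessary and sufficient. If $2\le g<\infty$ and $k=0$, students attain risk $O(m^{-1})$ exactly when $n\gtrsim\Lambda m^{1+2/g}$. With a fixed number $R$ of independent batches sharing $(C,\theta,b)$, formula (4) holds with $Rg$ in place of $g$ and with constants also depending on $R$.*

Table 1: **Four regimes as $m\to\infty$.**

| Rank gap | Risk for $n=\infty$, $k=0$ | Consistency from students, $k=0$ | Labels for risk $O(m^{-1})$, $n=\infty$ |
|---|---|---|---|
| $g=0$ | $\Theta(1)$ | impossible | $k\gtrsim m$ |
| $g=1$ | $\Theta(m^{-1/2})$ | $n/m\to\infty$ | $k\gtrsim\Lambda\sqrt m$ |
| $2\le g<\infty$ | $\Theta(m^{-1})$ | $n/m\to\infty$ | none |
| $g=\infty$ | $\Theta(m^{-1})$ | $n\to\infty$ | none |

With correct records, a student trained on $n=m$ labels is as good as its teacher up to constants. The third row shows how badly this can fail with uncertain records: the teachers give the parametric rate, while these students do not even give consistency. Retraining also behaves differently. Under complete observations, two batches give the parametric rate whenever one batch is consistent.

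The logarithm in (4) does occur. Take $s=1$ and $L=A=5$. Starting from the identity matrix, obtain $C$ by making row 2 a copy of row 1, and $C'$ by making rows 4 and 5 copies of row 3. The family $\{C,C'\}$ has $g=2$, attained at ranks 4 and 3. Its risk at $n=m^2$ and $k=0$ is $\Theta(m^{-1}\log m)$.

## 4 How Many Records Can Be Wrong

This section takes $n=\infty$ and $k=0$. The other budgets follow by substituting the gaps below into (4). Proofs are in Appendix D.

### 4.1 One extra model per wrong record

The deletion condition requires $L\ge2s+2r+1$, since at most $2s$ remaining rows would have their column space spanned by at most $2s$ columns. Shared noise halves the cost of a wrong record. With a common source count, no further improvement is possible.

**Theorem 2** (The price of a wrong record)**.** *Let $r\ge1$ and $\mathcal F=\mathcal F_r(\widehat C)$.*

*(a) If all $J_i$ are equal and $L\le2s+r$, then $g=0$.*

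*(b) If $\widehat C$ is the identity matrix of order $L=2s+r+j$ with $j\ge1$, then $\Lambda=1$. The gap is $g=j$ for $j\le r$, and $g=\infty$ for $j>r$.*

Thus $2s+r+1$ single-source models give risk $\Theta(m^{-1/2})$, and one more gives $\Theta(m^{-1})$. Further models reduce the distillation budget. For $2\le j\le r$, the parametric rate requires $n\gtrsim m^{1+2/j}$, and at $j=r+1$ the requirement drops to $n\gtrsim m$.

### 4.2 The all-pairs design

Anonymous (2027, Appendix G.4) proposes training one model on each pair of sources. On $2s+1$ sources, that analysis covers $r\le s-1$ wrong records. We determine the risk for every $r$.

**Theorem 3** (Exact tolerance of the all-pairs design)**.** *Let $s\ge3$ and $A=2s+1$, and let $\widehat C$ have one row for each pair of sources. Then $\Lambda=1$, and*

$$g(\mathcal F_r(\widehat C))=\begin{cases}\infty,& r\le s-1,\\ 1,& s\le r\le2s-2,\\ 0,& r\ge2s-1.\end{cases}$$

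*The respective risks are $\Theta(m^{-1})$, $\Theta(m^{-1/2})$, and $\Theta(1)$.*

The earlier guarantee is therefore sharp for the parametric rate on this design. Consistency survives exactly twice as many wrong records.

### 4.3 Recovery without records

Unequal source counts escape Theorem 2(a), because a model cannot be a copy of one with a different count. They can make the records unnecessary. Let $\mathcal F_J$ contain all binary $L\times A$ matrices with row sums $J$.

**Theorem 4** (Recovery from source counts alone)**.**

*(a) If $A<4^s$, then $g(\mathcal F_J)=0$ for every $L$ and every $J\in[A]^L$.*

*(b) If $A\ge4^s$, then $g(\mathcal F_J)=\infty$ for $J=(1,2,\dots,4^s)$.*

*(c) If $A^{L-2s}>4^{sL}$, then $g(\mathcal F_J)=\infty$ for some $J\in[A]^L$.*

For example, take four sources, at most one of them biased. Models trained on one, two, three, and four of these sources give the parametric rate, although the learner is never told which sources were used. By part (c), $4s$ models suffice when $A>16^s$. For large enough $A$, so do $2s+1$ models, the minimum even with correct records. Part (a) shows that exponentially many sources are needed however many models are trained.

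## 5 Related Work

The observation model and the question come from Anonymous (2027), whose separation margin builds on secure estimation (Fawzi et al., 2014). We reuse that work's equal-mean construction, its stability argument, and its lower bounds from the sample budgets. It also counts common lattice points to show that one uncertain record can prevent recovery in a five-model example. Both matrices there are invertible, so the example has gap zero. Our lower bound extends this counting to different column spaces, unequal ranks, students, and unbiased labels.

It is well known that random or generic signals need fewer measurements than worst-case signals. This appears in analog compression (Wu & Verdú, 2010). It also appears when the measurement map is known only up to a finite family, as in unlabeled and homomorphic sensing (Unnikrishnan et al., 2018; Tsakiris & Peng, 2019; Peng & Tsakiris, 2021), where the results concern uniqueness and local stability. Here the parameters are worst-case and the training sample supplies the genericity. It does so only approximately, which produces the intermediate rates.

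For Gaussian signals near subspaces of equal dimension, Nokleby et al. (2015) bound the misclassification probability by powers of the noise level. Our factor $(m/n)^{g/2}$ is the analogous phenomenon. Formula (4) also identifies which pairs need to be distinguished, the lattice floor, and the logarithm caused by unequal ranks. The rank penalty follows the idea of Schwarz (1978). Shared errors are likewise used to detect copying between data sources (Dong et al., 2009).

Theorem 4 rests on representing a set of integers as subset sums of few numbers. That problem was studied by Moulton (2001) and Develin (2001); see also Mills (2006). The binary expansion and counting arguments we use are elementary tools for it. What we add is the link to source records and the resulting threshold.

## 6 Discussion and Conclusion

With correct records, expected outputs decide whether one batch of models can recover a population rate. With uncertain records, shared sampling noise is additional evidence, and the rank gap measures how much. Distillation on $O(m)$ labels removes this advantage.

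The results rely on exact reuse of source blocks, a known training rule, and known source counts. The constants can be large, and our estimator enumerates $\mathcal F$. We have not determined for which $s$ and $r$ a design with $2s+r+1$ models of a common source count attains the parametric rate. Nor have we found the fewest sources for which $2s+1$ models work without records. Theorem 4 places that number between $4^s$ and $4^{s(2s+1)}+1$.

## Guide to the Appendix

Appendices A and B prove the two halves of Theorem 1. Appendix C derives Corollary 1, and Appendix D proves Theorems 2–4.

**Notation.** Write $N=\min\{m,n\}$. For $C,D\in\mathcal F$, let $\Lambda_{CD}=1$ if their ranks agree and $\Lambda_{CD}=\ell$ otherwise. Define

$$p_{CD}=\min\Big\{1,\frac1m+\frac{\Lambda_{CD}\,m}{n}\Big\}^{g(C,D)/2},\qquad \rho_{CD}=p_{CD}\,\frac{\Lambda_{CD}}{\Lambda_{CD}+k}.$$

We will use that $\ell\ge1$ and that, for fixed $\alpha,\beta>0$,

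$$\min\{1,\ 1/m+\ell m/n\}\le\ell u,\qquad u^\alpha\ell^\beta\lesssim1.\tag{5}$$

By (5), a pair of gap at least $g+1$ has $\rho_{CD}\lesssim u^{g/2}/(1+k)$. Every pair of gap $g$ has $\rho_{CD}\ge u^{g/2}/(1+k)$, and $\rho_{CD}$ is nondecreasing in $\Lambda_{CD}$. Hence (4) is equivalent to

$$\mathcal R_{\mathcal F}(m,n,k)\asymp\frac1{N+k}+\max_{(C,D)\text{ confounded}}\rho_{CD},\tag{6}$$

where an empty maximum is zero. We prove (6).

## A Proof of the Upper Bound

We may assume $n<\infty$. Under complete observations the learner can simulate students with $n=m^3$, and this changes the right side of (6) by at most a constant factor.

### A.1 The estimator

Let $(C,\theta,b)$ be the true parameters. Put

$$Y_i=\frac{(J_im+2)Z_i/n-1}{m},\qquad \xi=Y-\frac{CK}{m},\qquad \mu=Cq=\theta J+Cf_0,$$

where $f_0=q-\theta\mathbf 1$ has at most $s$ nonzero entries. Then $\xi_i=(J_i+2/m)(Z_i/n-P_i)$. Let $U$ be the mean of the unbiased labels. Terms involving $U$ are zero when $k=0$.

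Choose a measurable minimizer $(\widehat D,\widehat\theta,\widehat f)$ of

$$n\operatorname{dist}(Y,\operatorname{col}D)^2+N\|Y-\vartheta J-Df\|^2+k(U-\vartheta)^2+\lambda\ell\operatorname{rank}D$$

over $D\in\mathcal F$, $\vartheta\in I$, and $f\in[-1,1]^A$ with $\|f\|_0\le s$. The constant $\lambda$ is fixed below. Define

$$X=n\|\xi\|^2+N\|Y-\mu\|^2+k(U-\theta)^2 .$$

Comparing the minimizer with $(C,\theta,f_0)$ gives

$$n\operatorname{dist}(Y,\operatorname{col}\widehat D)^2+N\|Y-\widehat\theta J-\widehat D\widehat f\|^2+k(U-\widehat\theta)^2\le X+\lambda\ell(\operatorname{rank}C-\operatorname{rank}\widehat D).\tag{A.1}$$

### A.2 The probability of a false linear relation

**Lemma A.1** (Weighted anti-concentration)**.** *There is a constant $t>0$ such that $\mathbb E e^{2tX}\lesssim1$ uniformly over the parameters. Moreover, let $D\in\mathcal F$ and $\gamma=\operatorname{rank}C-\dim(\operatorname{col}C\cap\operatorname{col}D)$. Uniformly over the parameters and $0<\nu\le n$,*

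$$\mathbb E\exp\{2tX-t\nu\operatorname{dist}(Y,\operatorname{col}D)^2\}\lesssim\min\{1,\ 1/m+m/\nu\}^{\gamma/2}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $(\operatorname{col}D)^\perp$. We have

$$N\|Y-\mu\|^2\le2n\|\xi\|^2+\frac2m\|C(K-mq)\|^2,\qquad \|\Pi Y\|^2\ge\frac{\|\Pi CK\|^2}{2m^2}-\|\xi\|^2 .$$

For $0\le\nu\le n$, the exponent in the lemma is therefore at most

$$7tn\|\xi\|^2+2tk(U-\theta)^2+\frac{4t}{m}\|C(K-mq)\|^2-\frac{t\nu}{2m^2}\|\Pi CK\|^2 .$$

For small $t$, Hoeffding's inequality shows that the sum of the first two terms has a uniformly bounded exponential moment conditional on $K$.

All source rates lie in a fixed compact subinterval of $(0,1)$, so

$$\Pr(K_a=j)\lesssim m^{-1/2}\exp\{-(j-mq_a)^2/m\}.$$

To see this, write the left side as $\Pr\{\operatorname{Bin}(m,j/m)=j\}\exp\{-m\operatorname{kl}(j/m,q_a)\}$, where $\operatorname{kl}$ is the Bernoulli relative entropy. Pinsker's inequality bounds the second factor by $\exp\{-2(j-mq_a)^2/m\}$. If $j/m$ is within a small fixed distance of $q_a$, the first factor is $O(m^{-1/2})$ by Stirling's formula. Otherwise half of the exponent supplies the factor $m^{-1/2}$.

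Take $t$ small enough that also $4t\|C\|_{\rm op}^2\le1/2$ on $\mathcal F$. The expectation is then at most a constant times

$$m^{-A/2}\sum_{z\in\mathbb Z^A}\exp\Big\{-\frac{\|z-mq\|^2}{2m}-\frac{t\nu}{2m^2}\|\Pi Cz\|^2\Big\}.\tag{A.2}$$

Dropping the last term shows that (A.2) is $O(1)$. The case $\nu=0$ gives the first claim.

The matrix $\Pi C$ has rank $\gamma$. Choose a set $G$ of $\gamma$ linearly independent columns. For fixed coordinates outside $G$, there is a point $z_*\in\mathbb R^\gamma$ with $\|\Pi Cz\|\ge c\|z_G-z_*\|$, where $c>0$ depends only on $C$ and $D$. The last term in (A.2) thus bounds the sum over $z_G$ by $O((1+m/\sqrt\nu)^\gamma)$. The first term bounds the sum over the other coordinates by $O(m^{(A-\gamma)/2})$. Hence (A.2) is also $O((m^{-1/2}+\sqrt{m/\nu})^\gamma)$. ∎

### A.3 The risk bound

Set $\lambda=L/t$ and $E_D=\{\widehat D=D\}$. We first show that

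$$\mathbb E[(1+X)\mathbf 1_{E_D}]\lesssim p_{CD}\qquad\text{for every }D\in\mathcal F.\tag{A.3}$$

Use $1+X\lesssim e^{tX}$ and consider three cases.

*Equal ranks.* On $E_D$, (A.1) gives $n\operatorname{dist}(Y,\operatorname{col}D)^2\le X$. Thus $\mathbf 1_{E_D}\le\exp\{tX-tn\operatorname{dist}(Y,\operatorname{col}D)^2\}$. Apply Lemma A.1 with $\nu=n$ and $\gamma=g(C,D)$.

*$D$ has smaller rank.* On $E_D$, dividing (A.1) by $\ell$ gives $(n/\ell)\operatorname{dist}(Y,\operatorname{col}D)^2\le X+\lambda L$. Apply the lemma in the same way with $\nu=n/\ell$. Again $\gamma=g(C,D)$.

*$D$ has larger rank.* On $E_D$, (A.1) forces $X\ge\lambda\ell$. The left side of (A.3) is then $\lesssim e^{-t\lambda\ell}\,\mathbb Ee^{2tX}\lesssim u^L\le p_{CD}$.

This proves (A.3). In all three cases, the right side of (A.1) is $\lesssim\Lambda_{CD}(1+X)$ on $E_D$. Since $k(U-\theta)^2\le X$ and $|\widehat\theta-\theta|\le1$, it follows that

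$$(\Lambda_{CD}+k)(\widehat\theta-\theta)^2\lesssim\Lambda_{CD}(1+X)\quad\text{on }E_D.\tag{A.4}$$

If $(C,D)$ is confounded, (A.3) and (A.4) bound the contribution of $E_D$ to the risk by $O(\rho_{CD})$.

If $(C,D)$ is not confounded, then $J$ has positive distance from the finite union of subspaces $\{Cx+Dx':\|x\|_0,\|x'\|_0\le s\}$. The identity

$$\widehat\theta J+D\widehat f-\mu=(\widehat\theta-\theta)J+D\widehat f-Cf_0$$

then gives $|\widehat\theta-\theta|\lesssim\|Y-\widehat\theta J-D\widehat f\|+\|Y-\mu\|$. Combining this with (A.1) and (A.4) yields $(N+k)(\widehat\theta-\theta)^2\lesssim\Lambda_{CD}(1+X)$ on $E_D$. The contribution of $E_D$ is therefore $O(\Lambda_{CD}p_{CD}/(N+k))$.

Finally, $\Lambda_{CD}p_{CD}\lesssim1$. This is immediate for equal ranks. For unequal ranks the gap is at least one, so (5) gives $\Lambda_{CD}p_{CD}\le\ell(\ell u)^{1/2}\lesssim1$. Summing over $D$ proves the upper bound in (6). ∎

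## B Proof of the Lower Bound

We use the two-point inequality (Tsybakov, 2009). If two settings have discrete observation laws $\mathsf P,\mathsf P'$ and population rates differing by $h$, then

$$\mathcal R_{\mathcal F}\ge\frac{h^2}{8}\sum_o\min\{\mathsf P(o),\mathsf P'(o)\}.\tag{B.1}$$

### B.1 The sample budgets

This step follows Anonymous (2027, Appendix B.3). Fix $C$ and set $b=0$. Estimating $\theta$ from $T$ independent labels has risk $\gtrsim1/T$, by (B.1) with $h$ a small multiple of $T^{-1/2}$. All observations can be generated from $Am+k$ such labels.

For finite $n$, they can also be generated from $Ln+k$ labels. Draw each synthetic label of model $i$ by choosing uniformly among its $J_im$ training positions and two extra positions holding 0 and 1. These choices do not depend on $\theta$, and they touch at most $Ln$ source labels. The two bounds give $\mathcal R_{\mathcal F}\gtrsim1/(N+k)$.

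### B.2 A local lower bound for pooled counts

**Lemma B.1** (Mass of central lattice points)**.** *Fix $C$ of rank $d$ and a constant $c_0$. For all sufficiently large $m$, all $q\in[1/3,2/3]^A$, and all $y\in C\mathbb Z^A$ with $\|y-mCq\|\le c_0\sqrt m$, we have $\Pr(CK=y)\gtrsim m^{-d/2}$.*

*Proof.* Let $C^\dagger$ be the pseudoinverse. The point $mq+C^\dagger(y-mCq)$ solves $Cz=y$ and is within $O(\sqrt m)$ of $mq$. The integer solutions form a nonempty coset of $\ker C\cap\mathbb Z^A$, which is a lattice of full rank $A-d$ in $\ker C$. Hence $\gtrsim m^{(A-d)/2}$ integer solutions lie within $O(\sqrt m)$ of $mq$. By Stirling's formula, each has probability $\gtrsim m^{-A/2}$. ∎

### B.3 Overlap of a confounded pair

Let $J=Cx+C'x'$ as in (2). Order the pair so that $d=\operatorname{rank}C\ge d'=\operatorname{rank}C'$. Put $V=\operatorname{col}C\cap\operatorname{col}C'$, and let $\gamma=d-\dim V$ and $\gamma'=d'-\dim V$. Thus $\gamma=g(C,C')$. Write $\Lambda_*=\Lambda_{CC'}$. For a small fixed $\varepsilon\in(0,1]$, set

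$$h=\varepsilon\sqrt{\frac{\Lambda_*}{\Lambda_*+k}},\qquad H=\Big\lfloor\varepsilon\min\big\{\sqrt m,\ m\sqrt{\Lambda_*/n}\big\}\Big\rfloor .$$

In particular, $H=0$ when $n=\infty$. For fixed $\varepsilon$,

$$\frac{(H+1)^2}{m}\asymp\min\Big\{1,\frac1m+\frac{\Lambda_*m}{n}\Big\}.\tag{B.2}$$

*Two settings with equal means.* Under $C$, take $\theta=1/2$ and $q=\theta\mathbf 1+hx$. Under $C'$, take $\theta'=1/2+h$ and $q'=\theta'\mathbf 1-hx'$. Each setting has at most $s$ biased sources. For small $\varepsilon$, all shifts are at most $B$ in magnitude and all rates lie in $[1/3,2/3]$. By (2), $Cq=C'q'$. Call this common vector $\mu$, and note that $\mu\in V$. Let $\mathsf P,\mathsf P'$ be the two observation laws.

*Pairing lattice points.* The subspace $V$ is rational, and every rational vector in it has a nonzero integer multiple in $C\mathbb Z^A\cap C'\mathbb Z^A$. This lattice therefore spans $V$. It contains a set $\Omega$ of $\gtrsim m^{(\dim V)/2}$ points within $O(\sqrt m)$ of $m\mu$.

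Choose columns $w_1,\dots,w_\gamma$ of $C$ that are independent modulo $V$. Likewise choose columns $w'_1,\dots,w'_{\gamma'}$ of $C'$. For $\omega=(y,j)\in\Omega\times\{0,\dots,H\}^\gamma$, put

$$y_\omega=y+\sum_{i\le\gamma}j_iw_i,\qquad y'_\omega=y+\sum_{i\le\gamma'}j_iw'_i .$$

The points $y_\omega$ are distinct, and each value of $y'_\omega$ occurs $(H+1)^{d-d'}$ times. All of them lie within $O(\sqrt m)$ of $m\mu$.

Let $Q_\omega$ be the observation law given $S=y_\omega$ and rate $\theta$. Let $Q'_\omega$ be the law given $S=y'_\omega$ and rate $\theta'$. Lemma B.1 gives a constant $c>0$ such that, as measures,

$$\mathsf P\ge c\,m^{-d/2}\sum_\omega Q_\omega,\qquad \mathsf P'\ge c\,m^{-d/2}\sum_\omega MQ'_\omega,\qquad M=\Big(\frac{\sqrt m}{H+1}\Big)^{d-d'}.\tag{B.3}$$

*Overlap within a pair.* Both settings use the same source counts. The fitted probabilities at $y_\omega$ and $y'_\omega$ therefore differ by $O(H/m)$, and they lie in $[1/4,3/4]$ for large $m$. For $p'$ in this interval,

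$$1+\chi^2(\operatorname{Ber}(p)\,\|\operatorname{Ber}(p'))\le e^{6(p-p')^2}.$$

Multiplying over the independent synthetic and unbiased labels gives

$$1+\chi^2(Q_\omega\|Q'_\omega)\le\exp\{c_1(nH^2/m^2+kh^2)\}\le e^{2c_1\varepsilon^2\Lambda_*}\le e^{\Lambda_*/4}.$$

Here $c_1$ does not depend on $\varepsilon$, and we fix $\varepsilon$ small enough for the last inequality. When $n=\infty$, we have $y_\omega=y'_\omega$ and the term $nH^2/m^2$ is absent.

We claim that $e^{\Lambda_*/4}\lesssim M$. If $d=d'$, both sides are constants. If $d>d'$, then (B.2) and (5) give

$$M\gtrsim(\ell u)^{-1/2}\gtrsim u^{-1/4}\asymp e^{\ell/4}.$$

Let $W=dQ_\omega/dQ'_\omega$, so that $\mathbb E_{Q_\omega}W=1+\chi^2(Q_\omega\|Q'_\omega)\lesssim M$. By Jensen's inequality,

$$\sum_o\min\{Q_\omega(o),MQ'_\omega(o)\}=\mathbb E_{Q_\omega}\min\Big\{1,\frac MW\Big\}\ge\mathbb E_{Q_\omega}\frac{M}{M+W}\ge\frac{M}{M+\mathbb E_{Q_\omega}W}\gtrsim1 .$$

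*Conclusion.* A minimum of two sums is at least the sum of the termwise minima. Thus (B.3) and (B.2) give

$$\sum_o\min\{\mathsf P(o),\mathsf P'(o)\}\gtrsim m^{-d/2}\,|\Omega|\,(H+1)^\gamma\gtrsim\Big(\frac{H+1}{\sqrt m}\Big)^\gamma\asymp p_{CC'} .$$

By (B.1), the risk is $\gtrsim h^2p_{CC'}\asymp\rho_{CC'}$. The lower thresholds on $m$ used above do not depend on $n$ or $k$. This proves (6) and Theorem 1. ∎

## C Proof of Corollary 1

For $n=\infty$, formula (4) becomes $(m+k)^{-1}+m^{-g/2}\Lambda/(\Lambda+k)$. A pair of gap zero has equal ranks, so $\Lambda=1$ when $g=0$. This gives the risk and label columns of Table 1.

Now let $k=0$. The second term of (4) equals one if $g=0$ and is absent if $g=\infty$. For $1\le g<\infty$, it lies between $u^{g/2}$ and $(\ell u)^{g/2}$. It therefore vanishes exactly when $u\to0$, that is, when $n/m\to\infty$. For $2\le g<\infty$, it is $O(m^{-1})$ exactly when $\Lambda m/n\lesssim m^{-2/g}$. This condition also makes the first term $O(m^{-1})$.

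For $R$ batches, stack the observations. Replace each matrix by the block-diagonal matrix with $R$ copies of it, and repeat the vectors $J,q,f,x,x'$ across the blocks. Sparsity is imposed before repetition, so the confounded pairs are unchanged. Every rank and every intersection dimension is multiplied by $R$. Lemmas A.1 and B.1 require only independent binomial source counts with interior rates. Appendices A and B therefore apply to the stacked experiment, whose gap is $Rg$. ∎

## D Rank Gaps of the Designs

### D.1 Proof of Theorem 2

(a) Replace every row after the first $2s$ by a copy of row 1. This preserves the row sums and changes at most $r$ rows. The resulting matrix $C$ has rank at most $2s$, so $J=C\mathbf 1$ is a combination of at most $2s$ columns. Hence $(C,C)$ is confounded with gap zero.

(b) The nonzero columns of any $C\in\mathcal F$ are the indicators of the blocks of a partition of the rows. Correct rows lie in distinct blocks. Thus $\operatorname{rank}C\ge L-r$, and any $s$ blocks cover at most $s+r$ rows.

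If $(C,C')$ is confounded, then at most $s$ blocks of $C$ and at most $s$ blocks of $C'$ together cover all rows. This forces $L\le2s+2r$, so $g=\infty$ for $j>r$. A vector in both column spaces is constant on each covering block, so the intersection has dimension at most $2s$. The gap is therefore at least $L-r-2s=j$. Equality requires both ranks to be $L-r$.

For $j\le r$, choose disjoint sets $G$ and $G'$ of $r+1$ and $j+1$ rows. There remain $2s-2$ other rows. To *merge* a set of rows, replace them all by copies of one of them. Obtain $C$ by merging $G$. Obtain $C'$ by merging $G'$ and, separately, $r-j+1$ rows of $G$.

Each matrix has $r$ wrong rows and rank $L-r$. Their column spaces meet in the vectors that are constant on $G$ and on $G'$, a space of dimension $2s$. The pair is confounded: $C$ supplies the indicator of $G$, $C'$ supplies that of $G'$, and each supplies $s-1$ of the other rows. Hence $g=j$ and $\Lambda=1$. ∎

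### D.2 Proof of Theorem 3

Index the rows by the edges of the complete graph on the sources. Write $\mathbf e_a$ for a coordinate vector and $\mathbf 1_T$ for the indicator of a set.

*A weight bound.* Suppose $y\in\mathbb R^A$ has $p\ge1$ nonzero entries. If $p=1$, then $\|\widehat Cy\|_0=2s$. In general, an edge inside the support has zero sum only if its endpoints have opposite signs. Therefore

$$\|\widehat Cy\|_0\ge p(A-p)+\binom p2-\frac{p^2}4 .$$

The right side is concave in $p$. It equals $4s-2$ at $p=2$ and $s^2-1/4$ at $p=A$. Since $s\ge3$, we obtain

$$y\ne0\ \Rightarrow\ \|\widehat Cy\|_0\ge2s,\qquad\qquad \|y\|_0\ge2\ \Rightarrow\ \|\widehat Cy\|_0>4s-4.\tag{D.1}$$

*No confounding for $r\le s-1$.* Suppose (2) holds. Then $y=x+x'-\mathbf 1$ is nonzero because $A>2s$. But $\widehat Cy$ vanishes on the rows that are correct in both matrices. Hence $\|\widehat Cy\|_0\le2r<2s$, contradicting (D.1).

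*Positive gap for $r\le2s-2$.* By (D.1), every $C\in\mathcal F_r(\widehat C)$ has rank $A$. Thus $\Lambda=1$. Also, $\mathbf 1$ is the only solution of $Cy=J$, so $(C,C)$ is not confounded. It remains to show that equal column spaces force $C=C'$.

Write $C'-C=CE$ for an $A\times A$ matrix $E$. Then $\widehat CE$ vanishes on every row that is correct in both matrices, and at most $4s-4$ rows are not. By (D.1), every vector in $\operatorname{col}E$ has at most one nonzero entry. Hence $\operatorname{col}E$ lies in a coordinate axis, and $E=\mathbf e_vc^\top$ for some source $v$ and vector $c$.

Column $v$ of $C'$ is $1+c_v$ times column $v$ of $C$. Both columns are nonzero and binary, so $c_v=0$. Of the $2s$ edges at $v$, at least two are correct in $C$, say $\{v,a\}$ and $\{v,a'\}$. The corresponding rows of $C'$ are $\mathbf e_v+\mathbf e_a+c$ and $\mathbf e_v+\mathbf e_{a'}+c$. Each is binary with two ones, so $\mathbf e_a+c$ and $\mathbf e_{a'}+c$ are coordinate vectors. Their difference is $\mathbf e_a-\mathbf e_{a'}$, which forces $c=0$. Hence $C=C'$ and $g\ge1$.

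For the two remaining constructions, fix a source $v$. Split the other sources into sets $T,T'$ of size $s$, and choose $w\in T$ and $w'\in T'$.

*A pair of gap one for $r\ge s$.* Obtain $C$ by replacing each row $\{v,a\}$ with $a\in T$ by $\{w',a\}$. Obtain $C'$ by replacing each row $\{v,a\}$ with $a\in T'$ by $\{w,a\}$. Each matrix has $s$ wrong rows and rank $A$. Checking each row gives

$$C\mathbf 1_{T'}+C'\mathbf 1_T=J,\tag{D.2}$$

so the pair is confounded.

Now consider the equation $Cy=C'y'$. The rows away from $v$ form a complete graph on $2s\ge3$ vertices, so they force $y=y'$ outside $v$. The rows at $v$ then reduce to $y'_v=y_{w'}$ and $y_v=y_w$. The column spaces therefore meet in dimension $A-1$, and the gap is one.

*A pair of gap zero for $r\ge2s-1$.* In $C$, let the rows $\{v,w\}$ and $\{v,w'\}$ both use $\{v,w'\}$. In $C'$, let them both use $\{v,w\}$. In both matrices, replace the other $2s-2$ rows at $v$ by $\{w,w'\}$.

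Each matrix has $2s-1$ wrong rows, and (D.2) again holds. The matrix $C'$ arises from $C$ by adding column $v$ to column $w$ and subtracting column $v$ from column $w'$. The column spaces are equal, so $g=0$ and $\Lambda=1$. The stated risks follow from Table 1. ∎

### D.3 Proof of Theorem 4

(a) Choose $p$ with $2^{p-1}\le A<2^p$. Then $p\le\min\{2s,A\}$. Define weights $x_a=2^{a-1}$ for $a<p$, $x_p=A-2^{p-1}+1$, and $x_a=0$ for $a>p$. The first $p$ weights are positive integers with sum $A$. Since $x_p\le2^{p-1}$, their subset sums include every integer from $0$ to $A$.

For row $i$, choose $T_i\subseteq[p]$ of total weight $J_i$. Each of the first $p$ weights is at least one, so $|T_i|\le J_i$ and $p-|T_i|\le A-J_i$. Hence $0\le J_i-|T_i|\le A-p$. We can therefore complete $T_i$ to a set of $J_i$ sources using sources of weight zero. The resulting $C\in\mathcal F_J$ satisfies $Cx=J$ with $\|x\|_0\le2s$. Thus $(C,C)$ is confounded and $g=0$.

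(b) If some pair is confounded, then $J$ is a linear combination of $2s$ binary vectors. Every entry of $J$ is then a subset sum of $2s$ coefficients. There are at most $4^s-1$ distinct nonzero subset sums, whereas $J$ has $4^s$ distinct positive entries.

(c) There are $4^{sL}$ ordered choices of $2s$ vectors in $\{0,1\}^L$. The span of each choice projects injectively onto some set of at most $2s$ coordinates, so it contains at most $A^{2s}$ points of $[A]^L$. If $A^L>4^{sL}A^{2s}$, some $J\in[A]^L$ lies in none of these spans. For this $J$, no pair in $\mathcal F_J$ is confounded. ∎
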